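# Set Descriptions over Extensional Sets: the Schönfinkel-Bernays Class is $\Sigma^1_2$-complete and Subsumption is $\Pi^1_2$-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of set descriptions, and of the Schönfinkel-Bernays class that contains them, when cyclic values are allowed and bisimilar objects must be equal. Truth of $\exists^*\forall^*$ sentences about membership is then $\Sigma^1_2$-complete, and three universal quantifiers suffice. Indeed, in ZFC with Aczel's anti-foundation axiom in place of foundation, every $\Sigma_1$ sentence is provably equivalent to an $\exists^*\forall\forall\forall$ sentence. For Manandhar's term language over a finite signature, consistency stays NP-complete under this semantics, while subsumption, with variables local to each term, is $\Pi^1_2$-complete. Subsumption is $\Pi^0_1$-complete if the structures must also be finite, and $\Sigma^0_1$-complete under the original semantics.

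**Subject Areas:** feature logic, set descriptions, non-well-founded sets

## 1 Introduction

Sets occur throughout constraint-based grammar, for instance as collections of semantic indices in HPSG [Pollard and Sag, 1987] and of adjuncts in LFG [Kaplan and Bresnan, 1982]. Manandhar [1994] gave a logic for describing and combining such sets and proved its consistency problem NP-complete. Following Johnson [1991], he also translated it into the Schönfinkel-Bernays class, the decidable class of function-free $\exists^*\forall^*$ sentences. The attraction of this method is that any further construct with an $\exists^*\forall^*$ definition can be added without losing decidability.

In that logic a set is the collection of values of an attribute at an object, and two objects with the same values may differ. Thus, even when $f$ is the only attribute, both of the following terms are consistent.

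(1) $\quad \exists f:(x\sqcap f:\{a,b\})\ \sqcap\ \exists f:(\neg x\sqcap f:\{a,b\})$

(2) $\quad \exists f:(x\sqcap f:x)\ \sqcap\ \exists f:(y\sqcap\neg x\sqcap f:y)$

The first asks for two different sets $\{a,b\}$, and the second for two different solutions of $x=\{x\}$. The earlier account of set values by Rounds [1988] excludes both. It identifies bisimilar structures, as the set theory of Aczel [1988] does. We call interpretations that obey this criterion *extensional*.

This leaves two questions. Does the Schönfinkel-Bernays method survive when set values really are sets? And can one compute subsumption, the other basic operation of a term language?

There is reason for optimism, since over well-founded sets the whole Schönfinkel-Bernays class is decidable [Omodeo and Policriti, 2012]. The corresponding problem for Aczel's sets was raised by Omodeo, Policriti and Tomescu [2012]. We show that over Aczel's sets the class expresses *every* $\Sigma_1$ sentence of set theory. This places it beyond the arithmetical and hyperarithmetical hierarchies, and beyond $\Sigma^1_1$.

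The table lists our results. Each named class is a completeness result, and entries in parentheses are known or follow at once from known results. Membership terms are a small fragment with no set descriptions or set operations (section 6).

| Problem | All interpretations | Finite extensional | Extensional |
|---|---|---|---|
| Consistency of terms | (NP) | NP | NP |
| Satisfiability of $\exists^*\forall^*$ or $\exists^*\forall^3$ sentences | (decidable) | $\Sigma^0_1$ | $\Sigma^1_2$ |
| Subsumption of membership terms | (decidable) | $\Pi^0_1$ | $\Pi^1_2$ |
| Subsumption of terms | $\Sigma^0_1$ | $\Pi^0_1$ | $\Pi^1_2$ |

Two constructions are responsible. In the first, a single missing witness anywhere in a structure makes two distinct objects bisimilar. In the second, an infinite descending chain in a chosen relation does so.

## 2 Extensional set descriptions

We recall the terms of [Manandhar, 1994]. Here $x,y$ are variables, $a$ is an atom, $c$ a constant, $C$ a primitive concept (possibly $\top$ or $\bot$), and $f,g,h$ are relation symbols.

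$$\begin{aligned}
P\ \to\ & x\mid a\mid c\mid C\mid\neg x\mid\neg a\mid\neg c\mid\neg C\\
S,T\ \to\ & P\mid f:T\mid\exists f:T\mid\forall f:P\mid f:\{T_1,\dots,T_n\}\mid f:\{T_1,\dots,T_n\}_=\\
&\mid f:g(x)\cup h(y)\mid f:g(x)\cap h(y)\mid f:{\supseteq}\,g(x)\mid f(x)\neq g(y)\mid S\sqcap T
\end{aligned}$$

An interpretation gives each object $e$ a set $f(e)$ of $f$-successors. Atoms denote distinct objects without successors. An assignment maps variables to objects, constants to distinct objects, and primitive concepts to sets of objects.

The term $f:\{T_1,\dots,T_n\}$ holds at $e$ if $f(e)=\{e_1,\dots,e_n\}$ with $T_i$ holding at $e_i$. The subscript $=$ makes the $e_i$ distinct, and $f:T$ means $f:\{T\}$. The union, intersection and superset terms compare $f(e)$ with the indicated set, and $f(x)\ne g(y)$ states disjointness. The other constructs have their usual meaning.

Fix the values of constants and concepts. An object **fits** $T$ if $T$ holds at it for some values of the variables. Over a class of interpretations, $T$ is **consistent** if some object can fit it. We say that $T$ **subsumes** $S$ if, for every interpretation in the class and all values of constants and concepts, each object that fits $S$ also fits $T$.

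Throughout, the signature is finite and is part of the input. A **bisimulation** is a relation $R$ on objects that relates an atom only to itself and satisfies the following condition. If $e\,R\,e'$, then for each $f$ every member of $f(e)$ is related to a member of $f(e')$, and every member of $f(e')$ has a member of $f(e)$ related to it. Assignments, and hence primitive concepts, play no part in this definition. An interpretation is **extensional** if every bisimulation is contained in the identity.

An interpretation is **pure** if it has one relation symbol $f$ and no atoms. We then write $y\in x$ for $y\in f(x)$, and apply set notation to an object as to its set of successors.

We work in ZFA, which is ZFC with foundation replaced by the anti-foundation axiom [Forti and Honsell, 1983; Aczel, 1988]. Its universe is written $\mathbb V$. We use three facts from [Aczel, 1988].

- Every system of equations that equates each unknown with a set of unknowns and given sets has a solution.
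- Up to isomorphism, the pure extensional interpretations are the non-empty transitive sets.
- ZFA proves the same statements about well-founded sets as ZFC. So our complexity results are theorems of ZFC.

A $\Sigma_1$ sentence is an existential closure of a formula about $\in$ and $=$ in which all quantifiers are bounded. A $\Sigma^1_2$ sentence has the form $\exists X\forall Y\chi$, where $X,Y$ range over sets of natural numbers and $\chi$ is arithmetical. Completeness for undecidable classes refers to computable many-one reductions.

**Lemma 1.** *A first-order sentence, possibly containing primitive concepts, that has an extensional model has a countable one. Hence the existence of an extensional model is expressed by a $\Sigma^1_2$ sentence computable from it.*

*Proof:* Let $\sim_0$ relate two objects if they are equal or neither is an atom. Let $\sim_{\xi+1}$ consist of the pairs in $\sim_\xi$ whose successors match in both directions modulo $\sim_\xi$. Take intersections at limit ordinals. The sequence stabilises at a bisimulation, hence at the identity. For $x\ne y$ let $\rho(x,y)$ be the least $\xi$ with $x\not\sim_\xi y$.

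If $x,y$ are distinct non-atoms, then for some $f$ one of them has an $f$-successor $z$ such that every $f$-successor $w$ of the other satisfies $z\neq w$ and $\rho(z,w)<\rho(x,y)$. This is a first-order statement once the comparison of $\rho$-values is added as a four-place relation.

Take a countable elementary substructure of this expansion. If a bisimulation on it contained a pair of distinct objects, such a pair with least $\rho$ would contradict the statement. So the substructure is extensional.

The required $\Sigma^1_2$ sentence says that there is a model on a set of numbers on which every bisimulation is contained in the identity. ∎

**Lemma 2.**

1. *Let $X$ be a transitive set. Take finitely many new nodes, with finitely many edges from them to new nodes and to members of $X$. Then there are distinct sets outside $X$ whose membership relations with each other and with the members of $X$ are exactly these edges. If $X$ is finite, they can be chosen with finite transitive closure.*
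2. *From an $\exists^*\forall^*$ sentence $\phi$ about $\in$ and $=$ one can compute a sentence $\phi^+$ such that $\phi$ is true in $\mathbb V$ iff $\phi^+$ holds in some transitive set.*

*Proof:* (1) Let there be $r$ edges. Choose distinct ordinals $\gamma_i\notin X$ greater than $r+1$, finite if $X$ is finite. Solve the equations that give the $i$-th new set $n_i$ its prescribed members together with $\gamma_i$. Then $n_i\notin X$ by transitivity, and $n_i\ne\gamma_j$ by cardinality. So $\gamma_i\in n_j$ only if $i=j$, and the claim follows.

(2) Let $\phi$ be $\exists\bar x\forall\bar y\,\psi$, and let $\bar x$ lie in a transitive set $X$. A tuple $\bar y$ consists of members of $X$ and outsiders. No outsider belongs to a member of $X$. By (1), the atomic formulae involving outsiders are subject to no other restriction beyond the laws of equality.

There are finitely many atomic types in these variables. Let $\phi^+$ say that, for some $\bar x$, no atomic type realised over $\bar x$ can be extended by outsiders to one that falsifies $\psi$. ∎

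## 3 Translation to the Schönfinkel-Bernays class

Ordinarily an $\exists^*\forall^*$ sentence cannot require every object to have a witness. We now translate sentences that do.

A **graph theory** $\theta$ uses equality, a binary relation $E$, at least one constant, and unary predicates, among them a distinguished predicate $Z$. It has the form

$$\forall xyz\,\alpha\ \wedge\ \bigwedge_{i=1,2}\forall x\,\big(\neg Z(x)\to\exists y\,\beta_i(x,y)\big)$$

with $\alpha,\beta_1,\beta_2$ quantifier-free. A model of $\theta$ is

- **separated** if the identity contains every bisimulation for $E$ that relates distinct nodes only when both lie in $Z$;
- **grounded** if every node in $Z$ has an $E$-successor outside $Z$.

Put $J=\{1,2,3\}$ and let $\beta_3$ be the formula *true*. The translation $\theta^*$ has the following existential variables:

- $D,H,G,G'$;
- $e_i,k_i,L_i$ for $i\in J$;
- $d_I$ for $I\subseteq J$, and $H_I$ for $I\subsetneq J$;
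- one variable for each constant and each unary predicate of $\theta$.

We write $M$ as an abbreviation for $\{d_I\mid I\subseteq J\}$ and call its members *masks*. The body of $\theta^*$ is the conjunction of the constraints below. In the last two, $E(x,y)$ is read as $y\in x$ and a unary atom $P(x)$ as $x\in P$.

> **Translation constraints**
>
> **(Mask)** $k_i=M\cup\{e_i\}$ and $d_I=M\cup\{G\}\cup\{k_i\mid i\in I\}$.
>
> **(Gate)** $D\cap M=\emptyset$, $\ H=D\cup M$, $\ H_I=H\setminus\{d_I\}$, $\ G=\{H_I\mid I\subsetneq J\}$ and $G'=G\cup\{H\}$.
>
> **(Link)** If $x\in L_i$ then $x\ne k_i$ and $k_i\subseteq x\subseteq k_i\cup D$.
>
> **(Node)** If $x\in D\setminus Z$ then $M\cup\{G\}\subseteq x\subseteq H\cup\{G,G'\}\cup L_1\cup L_2\cup L_3$.
>
> **(ZNode)** If $x\in D\cap Z$ then $d_J\subseteq x\subseteq d_J\cup D$.
>
> **(Theory)** The constants of $\theta$ belong to $D$, and $\alpha$ holds for all $x,y,z\in D$.
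>
> **(Witness)** If $x\in D\setminus Z$, $\ z\in x\cap L_i$ and $y\in z\cap D$ then $\beta_i(x,y)$.

Written out with $\in$ and $=$, the first two constraints need one universal variable, the next three need two, and the last two need three. So $\theta^*$ is an $\exists^*\forall^3$ sentence.

The members of $D$ are the nodes of the graph, and a node reaches its $i$-th witness through a *link* in $L_i$. No constraint says that links exist. However, a node that lacks a link can stand in for one of the masks $d_I$. This makes $H_I$ bisimilar to $H$ and $G$ bisimilar to $G'$, and then nothing distinguishes the node from the mask. If no link is missing, then $G\ne G'$, and this one difference suffices to keep the nodes outside $Z$ apart.

## 4 Soundness and Completeness

In both proofs we write $\hat L_i=L_i\cup\{k_i\}$.

**Theorem 3 (Soundness).** *In a pure extensional model of $\theta^*$, the members of $D$ form a separated model of $\theta$.*

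*Proof:* For $x\in D\setminus Z$ let $I(x)=\{i\mid x\cap L_i\neq\emptyset\}$. For $x\in D\cap Z$ let $I(x)=J$. Put

$$B_I=\{d_I\}\cup\{x\in D\mid I(x)=I\}.$$

The constraints give the following facts.

(a) Each member of $H$ lies in some $B_I$.

(b) Each $x\in B_I$ meets $\hat L_i$ for every $i\in I$, and
$$M\cup\{G\}\ \subseteq\ x\ \subseteq\ H\cup\{G,G'\}\cup\textstyle\bigcup_{i\in I}\hat L_i .$$

(c) Each $x\in\hat L_i$ satisfies $M\cup\{e_i\}\subseteq x\subseteq H\cup\{e_i\}$.

Suppose that some $x_0\in D$ has $I_0=I(x_0)\neq J$. Call the sets $B_I$, $\hat L_i$, $\{H,H_{I_0}\}$ and $\{G,G'\}$ *blocks*. They need not be disjoint. Let $R$ relate two objects if they are equal or lie in a common block.

We claim that $R$ is a bisimulation. As $R$ is symmetric, it suffices to take $x,x'$ in one block and match each member of $x$ with a member of $x'$.

- *Block $B_I$.* By (a), a member that lies in $H$ is related to a mask, and all masks belong to $x'$. The members $G$ and $G'$ are related to $G\in x'$. By (b), any other member lies in some $\hat L_i$ with $i\in I$, and $x'$ meets $\hat L_i$.
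- *Block $\hat L_i$.* By (c), a member either is $e_i$, which belongs to $x'$, or lies in $H$ and is related to a mask.
- *Block $\{H,H_{I_0}\}$.* The only member not shared is $d_{I_0}$. It is related to $x_0$, and $x_0\in H_{I_0}$ because $D\cap M=\emptyset$.
- *Block $\{G,G'\}$.* The only member that may not be shared is $H$. It is related to $H_{I_0}\in G$.

By extensionality $x_0=d_{I_0}$, which contradicts $D\cap M=\emptyset$.

So every $x\in D\setminus Z$ has a member $z\in L_i$ for each $i$. Distinct objects have different members, so by (Link) $z$ has a member $y\in D$. Then (Witness) gives $\beta_i(x,y)$. Together with (Theory), this shows that $D$ is a model of $\theta$.

Finally, let $R'$ be a bisimulation on $D$ that relates distinct nodes only inside $Z$. By (ZNode), all nodes in $Z$ have the same members outside $D$. Hence the union of $R'$ with the identity is a bisimulation on the whole interpretation, and $R'$ is contained in the identity. ∎

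**Theorem 4 (Completeness).** *If $\theta$ has a countable, separated and grounded model $A$, then $\theta^*$ is true in $\mathbb V$. If $A$ is finite, the existential variables can be given values with finite transitive closure.*

*Proof:* The set $O=A\setminus Z$ is non-empty because $A$ is grounded. List it without repetition as $a_0,a_1,\dots$. For $a\in O$ and $i=1,2$ choose $s_i(a)\in A$ with $\beta_i(a,s_i(a))$. Put $s_3(a_0)=a_0$ and $s_3(a_{n+1})=a_n$.

Let $e_i$ be the ordinal $i$. Introduce unknowns $[a]$ for $a\in A$, and $\ell_{i,a}$ for $i\in J$ and $a\in O$. Write $D=\{[a]\mid a\in A\}$, $L_i=\{\ell_{i,a}\mid a\in O\}$ and $D_a=\{[b]\mid E(a,b)\}$. Solve the system consisting of the equations (Mask) and

$$\begin{aligned}
H&=D\cup M, & H_I&=D\cup\{d_{I'}\mid I'\ne I\},\\
G&=\{H_I\mid I\subsetneq J\}, & G'&=\{H_I\mid I\subsetneq J\}\cup\{H\},
\end{aligned}$$

$$\begin{aligned}
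\ell_{i,a}&=M\cup\{e_i,[s_i(a)]\},\\
[a_0]&=M\cup D_{a_0}\cup\{G,G',\ell_{1,a_0},\ell_{2,a_0},\ell_{3,a_0}\},\\
[a]&=M\cup D_a\cup\{G,\ell_{1,a},\ell_{2,a},\ell_{3,a}\} &&\text{for } a\in O,\ a\ne a_0,\\
[a]&=M\cup D_a\cup\{G,k_1,k_2,k_3\} &&\text{for } a\in Z.
\end{aligned}$$

We must show that the solution makes no unwanted identifications.

*Step 1: links.* From every unknown a membership path leads to $d_\emptyset$, and $d_\emptyset\in d_\emptyset$. So no unknown is well-founded. A set in $\hat L_i$ therefore has $e_i$ as its only well-founded member, while the remaining unknowns have none. Thus the three sets $\hat L_i$ are disjoint and contain none of the remaining unknowns.

*Step 2: the gate.* For any set $x$ put $\sigma(x)=\{i\mid x\cap\hat L_i\ne\emptyset\}$. By Step 1, $\sigma([a])=J$ and $\sigma(d_I)=I$, while $\sigma$ is empty on $H,H_I,G,G'$ and $e_i$.

For $I\neq J$ it follows that $d_I$ differs from every other mask and from every $[a]$. So $H_I=H\setminus\{d_I\}\ne H$. Hence $H\notin G$ and $G'\ne G$.

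Every member of $H$ contains $d_J$. Neither $G$ nor $G'$ does, since $\sigma$ is empty on their members. So $G,G'\notin H$. Consequently $G'$ belongs to $[a_0]$, but not to $d_J$ or to $[a]$ for any $a\ne a_0$.

*Step 3: nodes outside $Z$.* Add a symbol $*$, with $[*]=d_J$ and $s_3(*)=*$. For $a\in O\cup\{*\}$, the only member of $[a]$ in $\hat L_3$ is $M\cup\{e_3,[s_3(a)]\}$. The members of that set on which $\sigma$ equals $J$ are $d_J$ and $[s_3(a)]$. So for $a,b\in O\cup\{*\}$,

$$[a]=[b]\ \Longrightarrow\ \{d_J,[s_3(a)]\}=\{d_J,[s_3(b)]\}\ \Longrightarrow\ [s_3(a)]=[s_3(b)].$$

Suppose $[a_n]=[b]$, where $b=*$ or $b=a_m$ with $m>n$. Applying the implication $n$ times gives $[a_0]=[b']$ with $b'\ne a_0$, contrary to Step 2. So the sets $[a]$ with $a\in O$ differ from each other and from $d_J$. In particular none of them is a mask.

*Step 4: nodes in $Z$.* Let $z\in Z$ and $a\in O$. By Step 3, $\ell_{3,a}\ne k_3$. Comparing members in $\hat L_3$ gives $[z]\ne[a]$. Since $A$ is grounded, $[z]$ contains some $[b]$ with $b\in O$, and $[b]\notin d_J$ by Steps 1–3. So $[z]\ne d_J$.

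We now know that $D$ is disjoint from $M$, from $\{G,G'\}$ and from each $\hat L_i$. Hence $[a]\cap D=D_a$ for all $a\in A$. The relation $[a]=[b]$ is therefore a bisimulation on $A$. It relates distinct nodes only inside $Z$, so it is the identity because $A$ is separated.

Thus $a\mapsto[a]$ is an isomorphism from $(A,E)$ onto $(D,\ni)$. Transport the constants and unary predicates along it. Then (Theory) holds. (Witness) holds because, for $a\in O$, we have $[a]\cap L_i=\{\ell_{i,a}\}$ and $\ell_{i,a}\cap D=\{[s_i(a)]\}$. The second equation also gives $\ell_{i,a}\ne k_i$. The remaining constraints follow from the defining equations and Steps 2 and 4. ∎

## 5 $\Sigma^1_2$-completeness

We next write a graph theory that runs a counter machine, and use separation to test whether the output of the machine is well-founded.

### Machines

To stay within three variables, we use machines that visit their counters in turn and move each by exactly one. A **machine** of width $p\geq2$ has finitely many states, a start state and a transition relation. Each state has

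- a *phase* modulo $2p$, which is $0$ for the start state and grows by one along each transition;
- a *test*, either "zero" or "non-zero";
- a *move* $+1$ or $-1$, which is $+1$ if the test is "zero".

Some states without outgoing transitions are *halting*. Some non-halting states of phase $0$ are *output* states.

Consider a sequence of states $q_0,q_1,\dots$ that begins at the start state, follows transitions, and either is infinite or ends in a halting state. Put $n_0=\dots=n_{p-1}=0$, and let $n_{t+p}$ be $n_t$ plus the move of $q_t$. The sequence is a **run** if $n_t$ passes the test of $q_t$ at every time $t$.

Write $k\prec n$ if $(k,n)=(n_t,n_{t+1})$ for some $t$ at which $q_t$ is an output state. The run is **good** if there is no infinite sequence $j_0\succ j_1\succ\cdots$.

These machines simulate ordinary non-deterministic counter machines, and hence Turing machines [Minsky, 1967]. Store a counter value $v$ as $2v$, and spend $2p$ steps on each instruction. The two visits to a counter move it by $(+1,+1)$, $(-1,-1)$ or $(+1,-1)$. Test results are guessed by the transitions and checked by the tests. An output instruction emits the stored values of the first two counters.

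### The theory of a machine

The graph theory $\theta_{\mathcal Q}$ of a machine $\mathcal Q$ partitions its nodes into sorts $\mathsf T$ (times), $\mathsf N$ (numbers), $\mathsf U$ and $\mathsf W$, with $Z=\mathsf U\cup\mathsf W$. Unary predicates give each time exactly one state, and each number a parity. There are two constants: a time $\tau$ in the start state, and an even number $o$.

We use the following quantifier-free abbreviations.

- $\mathit{Succ}(x,y)$: there is an edge from the number $x$ to the number $y$.
- $\mathit{Step}_j(x,y)$, for $1\le j\le p$: there is an edge from the time $x$ to the time $y$, and the phase of $y$ is that of $x$ plus $j$.
- $\mathit{Reads}(x,y)$: there is an edge from the time $x$ to the number $y$, and $y$ is even iff the phase of $x$ lies in $\{0,\dots,p-1\}$.
- $\mathit{Writes}(x,y)$: as for $\mathit{Reads}$, with the opposite parity.

> **Machine constraints**
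>
> **($\beta_1$)** If $x$ is a number then $\mathit{Succ}(x,y)$. If $x$ is a time in a non-halting state then $\mathit{Step}_1(x,y)$.
>
> **($\beta_2$)** If $x$ is a number then $y\in\mathsf U$ and $E(y,x)$. If $x$ is a time in an output state then $y\in\mathsf W$ and $E(x,y)$.
>
> **(Num)** If $\mathit{Succ}(x,y)$ then $y\neq o$, and $x,y$ have opposite parities.
>
> **(Time)** If $\mathit{Step}_1(x,y)$ then $y\ne\tau$, and the states of $x,y$ form a transition. If also $\mathit{Step}_1(z,y)$ then $z=x$.
>
> **(Jump)** For $j<p$, if $\mathit{Step}_j(x,y)$ and $\mathit{Step}_1(y,z)$ then $E(x,z)$.
>
> **(Init)** $E(\tau,o)$. For $j<p$, if $\mathit{Step}_j(\tau,x)$ then $E(x,o)$.
>
> **(Move)** Let $\mathit{Reads}(x,y)$. Then $y=o$ iff the test of $x$ is "zero". Moreover $E(x,z)$ holds if the move of $x$ is $+1$ and $\mathit{Succ}(y,z)$, or if it is $-1$ and $\mathit{Succ}(z,y)$.
>
> **(Copy)** If $\mathit{Writes}(x,z)$ and $\mathit{Step}_p(x,y)$ then $E(y,z)$.
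>
> **(Twin)** The successors of a node in $Z$ lie in $Z\cup\mathsf N$, and at most one is a number. A node in $\mathsf U$ has an edge to every node in $Z$. A node in $\mathsf W$ has an edge to every node in $\mathsf W$, and to all but at most one node in $\mathsf U$.
>
> **(Point)** If $\mathit{Reads}(x,y)$, $z\in\mathsf U$ and $E(z,y)$ then $E(x,z)$.
>
> **(Out)** Let $x$ be a time in an output state, $y\in\mathsf W$ and $E(x,y)$. If $z\in\mathsf U$ and $E(x,z)$ then $\neg E(y,z)$. If $\mathit{Step}_1(x,z)$ then $E(z,y)$.
>
> **(Label)** If $x$ is a time of phase $1$, $y\in\mathsf W$, $E(x,y)$ and $\mathit{Reads}(x,z)$ then $E(y,z)$.

The formula $\alpha$ is the conjunction of the conditions on sorts and constants with the constraints (Num)–(Label). None uses more than three variables.

**Lemma 5.**

1. *Every model of $\theta_{\mathcal Q}$ yields a run of $\mathcal Q$. The run is finite if the model is finite, and good if the model is separated.*
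2. *Every good run yields a countable, separated and grounded model, which is finite if the run is finite.*

*Proof:* (1) By ($\beta_1$) choose numbers $\nu_0=o,\nu_1,\dots$ with $\mathit{Succ}(\nu_n,\nu_{n+1})$. By (Num), $\nu_n$ has the parity of $n$, and it equals $o$ only for $n=0$. By ($\beta_2$) choose $u_n\in\mathsf U$ with an edge to $\nu_n$. By (Twin), the successors of $u_n$ are exactly $Z\cup\{\nu_n\}$.

Likewise choose times $\tau_0=\tau,\tau_1,\dots$ joined by $\mathit{Step}_1$, stopping only at a halting state. By (Time) they are distinct and their states follow transitions. So there are finitely many if the model is finite. By (Jump), $\mathit{Step}_j(\tau_t,\tau_{t+j})$ holds for $j\le p$ whenever $\tau_{t+j}$ exists.

We show by induction that $\tau_t$ reads $\nu_{n_t}$. For $t<p$ this is (Init). Suppose it holds at $t$. By (Move), $n_t$ passes the test, so $n_{t+p}\geq0$, and $\tau_t$ has an edge to $\nu_{n_{t+p}}$. The parity has changed, so $\tau_t$ writes this number. If $\tau_{t+p}$ exists, (Copy) gives it an edge to the same number. Its phase differs by $p$, so it reads that number. The states therefore form a run.

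Suppose that $k\prec n$ is output at time $t$. By ($\beta_2$), $\tau_t$ has an edge to some $w\in\mathsf W$. By (Point) it has an edge to $u_k$. Then (Out) gives $\neg E(w,u_k)$ and $E(\tau_{t+1},w)$, and (Label) gives $E(w,\nu_n)$. By (Twin), the successors of $w$ are exactly

$$(Z\setminus\{u_k\})\cup\{\nu_n\}.$$

Now suppose $j_0\succ j_1\succ\cdots$. Let $w_i$ be such a node for the pair $j_{i+1}\prec j_i$, and add all the pairs $(u_{j_i},w_i)$ to the identity. Every successor of $w_i$ is a successor of $u_{j_i}$. The only further successor of $u_{j_i}$ is $u_{j_{i+1}}$. This is related to $w_{i+1}$, which is a successor of $w_i$. So we have a bisimulation, and the model is not separated.

(2) Let $\mathsf T$ be the set of times of the run. If the run is infinite, let $\mathsf N$ be a copy of the natural numbers, with edges $n\to n+1$. If it is finite, let $b$ bound all the $n_t$, use only the numbers $0,\dots,b+2$, and add the edge $b+2\to b+1$. Put $\mathsf U=\{u_n\mid n\in\mathsf N\}$ and $\mathsf W=\{w_{k,n}\mid k\prec n\}$. The other edges lead

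- from time $t$ to those of the times $t+1,\dots,t+p$ that exist, to the numbers $n_t$ and $n_{t+p}$, and to $u_{n_t}$;
- from times $t$ and $t+1$ to $w_{k,n}$, if $k\prec n$ is output at time $t$;
- from $u_n$ to $n$ and to all of $Z$;
- from $w_{k,n}$ to $n$ and to all of $Z\setminus\{u_k\}$.

The parity of $n_t$ is that of $\lfloor t/p\rfloor$. So time $t$ reads only $n_t$ and writes only $n_{t+p}$. Also $\mathit{Step}_j(t,t')$ holds only for $t'=t+j$. With these observations each constraint can be read off from the list. The model is plainly grounded.

Let $R$ be a bisimulation that relates distinct nodes only inside $Z$. We may assume that $R$ is symmetric. Related nodes of $Z$ have the same number as a successor. We show, by induction along the well-founded relation $\prec$, that $u_n$ is related to no other node.

Such a node would be $w_{k,n}$ for some $k\prec n$. The successor $u_k$ of $u_n$ would then be related to a successor of $w_{k,n}$, hence to a node other than $u_k$. This contradicts the induction hypothesis.

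Similarly $w_{k,n}$ is not related to $w_{k',n}$ for $k\neq k'$, since only the latter has $u_k$ as a successor. So the model is separated. ∎

**Theorem 6 ($\Sigma^1_2$-Completeness).** *Consider sentences whose only predicates are $\in$ and $=$.*

1. *Up to provable equivalence in ZFA, the $\exists^*\forall^3$ sentences, the $\exists^*\forall^*$ sentences and the $\Sigma_1$ sentences all express exactly the $\Sigma^1_2$ sentences. The translations are computable.*
2. *For both $\exists^*\forall^3$ and $\exists^*\forall^*$ sentences, truth in $\mathbb V$ is $\Sigma^1_2$-complete, and so is the existence of a pure extensional model.*
3. *For both classes, the existence of a finite pure extensional model is $\Sigma^0_1$-complete.*

*Proof:* For any machine $\mathcal Q$ the following are equivalent:

(i) $\mathcal Q$ has a good run;

(ii) $\theta_{\mathcal Q}^*$ is true in $\mathbb V$;

(iii) $\theta_{\mathcal Q}^*$ has a pure extensional model.

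Lemma 5(2) and Theorem 4 lead from (i) to (ii). Restriction to a transitive set containing the existential witnesses leads from (ii) to (iii). Theorem 3 and Lemma 5(1) lead from (iii) to (i).

By Kleene's normal form [Rogers, 1967, chapter 16], each $\Sigma^1_2$ sentence is effectively and provably equivalent to one of the form

$$\text{for some }X\subseteq\mathbb N,\text{ the tree }\mathcal T(X)\text{ has no infinite branch.}$$

Here $\mathcal T(X)$ is a tree of finite sequences of numbers, computable from $X$ by a fixed program.

Construct a machine that runs forever, guessing $X$ bit by bit and going through all non-empty sequences $s$. Whenever $s\in\mathcal T(X)$, it outputs the pair consisting of the code of $s$ and the code of its parent. A run is good iff $\mathcal T(X)$ has no infinite branch. Hence the given sentence is equivalent to $\theta^*_{\mathcal Q}$.

An $\exists^*\forall^*$ sentence $\phi$ is equivalent, by Lemma 2, to the $\Sigma_1$ statement that $\phi^+$ holds in a transitive set. A $\Sigma_1$ sentence is true iff it holds in some transitive set, and by Lemma 1 this is a $\Sigma^1_2$ statement. All of these arguments take place in ZFA, so part 1 follows. Part 2 follows from part 1, Lemma 1 and the equivalence of (ii) with (iii).

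The same cycle of implications shows that $\mathcal Q$ has a finite good run iff $\theta^*_{\mathcal Q}$ has a finite pure extensional model. For machines without output states this is the halting problem. Finite extensional models can be enumerated, which proves part 3. ∎

For example, some $\exists^*\forall\forall\forall$ sentence is equivalent in ZFA to the existence of a well-founded model of ZFC with a measurable cardinal.

## 6 Subsumption

A **membership term** is built from $x$, $\neg x$, $C$ and $\forall f:\neg x$ by means of $\exists f:$ and $\sqcap$, using one relation symbol $f$. Note that $\forall f:\neg x$ says only that $x$ is not a member. So fitting a membership term is an existential first-order condition, and failure of subsumption is an $\exists^*\forall^*$ sentence. Over all interpretations this is decidable [Ramsey, 1930].

**Theorem 7 (Subsumption).**

1. *Over extensional interpretations, subsumption is $\Pi^1_2$-complete. Over finite extensional interpretations it is $\Pi^0_1$-complete. Both lower bounds hold for membership terms and pure interpretations.*
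2. *Over all interpretations, subsumption of terms is $\Sigma^0_1$-complete.*

*Proof:* Failure of subsumption is a first-order sentence. The upper bounds thus follow from Lemma 1, from enumeration of finite models, and from Gödel's completeness theorem. The lower bounds use two constructions.

*Describing a pattern.* Let $\delta$ be a conjunction of literals in variables $x_1,\dots,x_k,\bar y$, with $k\ge1$. Take new concepts $A_1,\dots,A_k$. Let $T_\delta$ be the conjunction, over all these variables $v$, of $\exists f:(v\sqcap K_v)$, where $K_v$ is the conjunction of

- $A_h$, if $v$ is $x_h$;
- $\exists f:u$ for each literal $u\in v$, and $\forall f:\neg u$ for each literal $u\notin v$;
- $u$ for each literal $v=u$, and $\neg u$ for each literal $v\ne u$.

An object fits $T_\delta$ iff $\delta$ is realised among its members with each $x_h$ in $A_h$. Put $S_0=\exists f:A_1\sqcap\dots\sqcap\exists f:A_k$.

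*Combining patterns.* Given terms $T_0,\dots,T_m$ with disjoint sets of variables, take a new variable $v$ and new concepts $B_0,\dots,B_m$. Define

$$\begin{aligned}
T&=\exists f:\ \mathop{\sqcap}_{j}\ \exists f:(B_j\sqcap T_j),\\
S&=\mathop{\sqcap}_{i}\ \exists f:\Big(\exists f:(v\sqcap S_0\sqcap B_0\sqcap\dots\sqcap B_m)\ \sqcap\ \mathop{\sqcap}_{j\ne i}\ \exists f:(B_j\sqcap T_j)\Big).
\end{aligned}$$

(a) Suppose that an object fits $S$ but not $T$. Then the value of $v$ fits $S_0$. It fits no $T_i$, for otherwise the member supplied by the $i$-th conjunct of $S$ would witness $T$.

(b) Suppose that $w,w_0,\dots,w_m$ are distinct, that $w_j$ fits $T_j$, and that $w$ fits $S_0$ but no $T_j$. Put $B_j=\{w,w_j\}$ and $r_i=\{w\}\cup\{w_j\mid j\neq i\}$. Then $e=\{r_0,\dots,r_m\}$ fits $S$. It does not fit $T$, because $w$ is the only member of $r_i$ in $B_i$.

*Part 1.* Let $\phi$ be $\exists\bar x\forall\bar y\,\psi$. Let $T_1,\dots,T_m$ be the terms $T_\delta$ for the satisfiable disjuncts $\delta$ of a disjunctive normal form of $\neg\psi$, with variables renamed apart. Let $T_0$ be $(\exists f:\exists f:z)\sqcap\forall f:\neg z$, which describes the non-transitive objects.

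Suppose that subsumption fails in a pure extensional interpretation. Then (a) gives a transitive object. Its members form an extensional interpretation, in which $\phi$ holds with any choice of $x_h\in A_h$.

Conversely, let $\phi$ hold in a transitive set $w$ with witnesses $\bar x$. By Lemma 2(1), choose in turn non-empty sets $w_j$ realising the pattern of $T_j$, each with its members outside the transitive closure of everything chosen before. Let $A_h$ consist of $x_h$ and the sets that play the role of $x_h$ in the $w_j$. The only member of $w$ in $A_h$ is $x_h$, so $w$ fits no $T_j$. By (b), subsumption fails in the transitive closure of $\{e\}$.

Both directions preserve finiteness, so Theorem 6 gives both lower bounds.

*Part 2.* Simulate a deterministic counter machine by a machine $\mathcal Q$ with no output states and no halting states, so that termination becomes a dead end. By Lemma 5, $\theta_{\mathcal Q}$ has a model iff the counter machine never terminates.

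Treat the constants of $\theta_{\mathcal Q}$ as the $x_h$, its unary predicates as concepts, and $E$ as $f$. Take new relation symbols $g_1,g_2$. Extend $K_v$ by $C$, $\neg C$ and $\exists g_i:u$ for the literals $C(v)$, $\neg C(v)$ and $g_i(v,u)$. Let the $T_j$ be

- the terms $T_\delta$ for the satisfiable disjuncts of $\neg\alpha$ and of $g_i(x,y)\wedge\neg\beta_i(x,y)$;
- the terms $\exists f:(\neg Z\sqcap\forall g_i:\bot)$;
- the terms $(\exists f:\exists g_i:z)\sqcap\forall f:\neg z$.

If an object fits $S_0$ and no $T_j$, its members form a model of $\theta_{\mathcal Q}$, with witnesses supplied by the $g_i$. So by (a), failure of subsumption gives a model.

Conversely, take a model. Let $g_i$ lead from each node outside $Z$ to a witness, let $A_h=\{x_h\}$, and add an object $w$ whose members are all the nodes. Form the disjoint union with models of the $T_j$, and add objects $r_i$ and $e$ as in (b). Subsumption fails there. Hence $T$ subsumes $S$ iff the counter machine terminates. ∎

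## 7 NP-completeness

Consistency of terms escapes these results, because the constraints of a term speak about one unnamed object at a time.

**Theorem 8 (NP-Completeness).** *A term that is consistent over extensional interpretations has an extensional model of size polynomial in the term and the signature. Consistency over extensional interpretations, finite or not, is NP-complete.*

*Proof:* Take an extensional model $\mathcal I$, and name by a new variable the object at which each subterm outside a universal quantification is evaluated. Let $X$ be the set of values of variables, constants and atoms, and put $n=|X|$.

The term now amounts to atomic and negated atomic facts about $X$, together with conditions on each single member of the sets $f(x)$ for $x\in X$. Such a condition refers only to equality with named objects, to primitive concepts, and to membership in these sets. It survives the deletion of objects outside $X$, and any change to their successors.

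For each pair $x,x'\in X$ such that $f(x)\setminus X\ne f(x')\setminus X$ for some $f$, choose one object that shows the difference. Call the chosen objects $w_1,\dots,w_r$, where $r\le n^2$. Delete all other objects outside $X$.

Fix a relation symbol $f$ and add new objects $t_0,\dots,t_{n+r}$, whose only edges are given by $f(t_{i+1})=\{t_i\}$. Replace all successors of $w_j$ by $f(w_j)=\{t_0,t_{n+j}\}$. The result $\mathcal I'$ is still a model. We claim that no two objects of $X\cup\{w_1,\dots,w_r\}$ are bisimilar in $\mathcal I'$.

1. The $t_i$ are pairwise non-bisimilar. So $w_j$ is bisimilar to no $t_i$ and to no other $w_{j'}$.
2. No $x\in X$ is bisimilar to a $t_i$ with $i\ge n$. Otherwise, by item 1, $x$ has a successor in $X$ bisimilar to $t_{i-1}$. Continuing in this way gives more than $n$ distinct members of $X$.
3. No $x\in X$ is bisimilar to $w_j$, since by items 1 and 2 no successor of $x$ is bisimilar to $t_{n+j}$.
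4. Let $x,x'\in X$ be bisimilar. By items 1 and 3 they have the same successors among the $w_j$, for every relation symbol. By the choice of the $w_j$, they had the same successors outside $X$ in $\mathcal I$. Their successors inside $X$ match up to bisimilarity. So bisimilarity on $X$, together with the identity, is a bisimulation on $\mathcal I$. Hence $x=x'$.

The quotient of $\mathcal I'$ by bisimilarity is therefore an extensional model of polynomial size. Extensionality of a finite interpretation can be tested in polynomial time by the iteration in Lemma 1. So the problem is in NP.

For hardness, take a graph and three constants. Conjoin $f:\{c_1,c_2,c_3\}$ with $\exists f:x_u$ for each vertex $u$, and with $\exists f:(x_u\sqcap\neg x_v)$ for each edge $uv$. A model gives a 3-colouring. Conversely, a 3-colouring makes the ordinal $3$ fit the term. ∎

## 8 Related Work

The closest work is in computable set theory. Omodeo and Policriti [2012] proved the $\exists^*\forall^*$ class decidable over well-founded sets. Omodeo, Policriti and Tomescu [2012] showed that it can force infinite sets under anti-foundation too, and drew attention to its decision problem there. Theorem 6 determines both the degree of that problem and the expressive power of the class.

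The idea of making extensionality supply a witness that a universal sentence cannot ask for goes back to Parlamento and Policriti [1988], and (Link) uses it in that form. The constraints (Gate) and (Twin) exploit instead the global nature of bisimulation. A related phenomenon is the undecidability of $\exists^*\forall^*$ logic with transitive closure [Immerman et al., 2004], where recursion is an explicit operator of the language.

Sentences of set theory with one universal quantifier are known to be decidable with and without foundation [Omodeo and Policriti, 1995; Omodeo, Parlamento and Policriti, 1996]. Theorem 8 adapts the standard method of that area, which keeps a few distinguishing members and tags them, to Manandhar's terms. It is included mainly for the contrast with Theorem 7.

Without set values, even the full first-order theory of feature trees is decidable [Backofen and Smolka, 1995]. Theorem 7(2) is in the spirit of undecidability results for conjunctive queries with inequality or negation under description logic constraints [Calvanese et al., 2008; Gutiérrez-Basulto et al., 2015]. Merging several queries into one by means of dummy matches is a familiar device in that literature.

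## 9 Summary and Conclusions

We have determined the complexity of consistency and subsumption for set descriptions when bisimilar objects are identified. Manandhar's NP bound for consistency survives this change of semantics. The Schönfinkel-Bernays class around his logic does not remain decidable: with three universal quantifiers it becomes as expressive as the $\Sigma_1$ sentences of set theory.

Subsumption inherits this complexity, even for terms that only assert and deny membership and equality and test primitive concepts. In particular, no effective calculus is sound and complete for subsumption over extensional structures, or over the finite ones. A formalism with cyclic extensional sets must therefore justify each construct by some means other than an $\exists^*\forall^*$ translation.

We have not settled the case of exactly two universal quantifiers. Our lower bounds for extensional interpretations also depend on cyclic values, and say nothing about acyclic structures.
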